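# A Short Proof of the Metric Entropy Rates for Minimax Risk in Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haussler and Opper showed that the Hellinger metric entropy of a class of models determines the exponent at which its minimax relative entropy risk in classification goes to zero. We give a short, self-contained proof. The main simplification is that the lower bounds need no tool of their own: they follow from the elementary estimate showing that finite classes are learned exponentially fast. All infinite classes are then treated at once. Their exponent is $2/(2+\alpha)$, where $\alpha$ is the upper metric order. The same inequalities give the rates for the cumulative minimax risk.

## 1 Introduction

In a classification problem we observe an instance $x$, such as the image of a handwritten digit, and wish to predict its class $y\in\{1,\dots,K\}$. A classification method uses a training set of independent examples to assign a probability to each class. If the examples come from an unknown member of a comparison class $\Theta$, the method can be judged by the relative entropy between the true class probabilities and the predicted ones. The smallest expected error that can be guaranteed over all of $\Theta$ is the *minimax risk*.

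The main theorem of Haussler and Opper [6, Theorem 5] is a table of seven cases, which gives the rate of decay of this risk in terms of the size of $\Theta$. The easiest case is that of a finite class. Its proof turns out to contain the lower bounds for all the others. If $m$ models are more than $\epsilon$ apart in Hellinger distance, the posterior essentially identifies the true one after $2\epsilon^{-2}\log m$ examples. By then the data have revealed about $\log m$ units of information, and every method must have paid that amount in prediction errors. Hence a class with small risk cannot contain large separated sets.

The plan of the paper is as follows. Section 2 defines the risks, and section 3 the measures of size. Section 4 proves two facts about the Hellinger distance, which section 5 turns into bounds on the risk. The main theorem is proved in section 6. In section 7 we recover the cumulative rates [6, Theorems 6 and 7], and section 8 contains closing remarks. We use only convexity, Taylor's theorem, the triangle inequality and the nonnegativity of relative entropy.

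The use of Hellinger entropy in estimation goes back to Le Cam [12] and Birgé [3]. The proof in [6] is a reduction to the density estimation theory of [7] (see also [8]), whose lower bounds rest on an inequality between mutual information and a Laplace transform of the Hellinger distance. Later accounts of that inequality are given in [5, 10] and [13, Section 32.1]. A second route, taken by Yang and Barron [16], reduces estimation to testing, applies Fano's inequality, and bounds the mutual information from above by a covering. Bilodeau, Foster and Roy [2] obtain entropy rates for conditional distributions with an unknown marginal. The proof below needs neither the Laplace transform inequality nor any step of the Fano argument. It also avoids the reduction to density estimation and a separate calculation for each case.

The ingredients we keep are classical. Lemma 4 is a form of Rényi's bound on the missing information about a finite parameter [14]; see also [9, 15]. A bound of the same form is derived in [10] from the Laplace transform inequality. The comparison in Lemma 5 is of the kind found in [3, 4, 8, 16], and we obtain it from one second derivative. Mixing over a cover and averaging over time are due to Barron and to Yang and Barron [1, 16], and smoothed covers are used in [2, 8]. Lemma 1 and, up to the form of the constants and the logarithmic factor, the statement of Lemma 7 appear in [6, 7]. Our contribution is the shorter derivation.

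## 2 Relative entropy and minimax risk

### 2.1 General setting

Let $X$ be a measurable space, $Y=\{1,\dots,K\}$ and $Z=X\times Y$. As in [6], all models share one marginal distribution $P_\phi$ on $X$. Let $\mu$ be the product of $P_\phi$ and counting measure on $Y$. A conditional distribution of $y$ given $x$, written $p(z)$ for $z=(x,y)$, is then a probability density with respect to $\mu$, with $0\le p\le 1$. Integrals are taken with respect to $\mu$ or its powers, logarithms are natural, and

$$D_{KL}(p\|q)=\int p\log\frac pq\ \ge 0 .$$

The comparison class is a nonempty family $\{p_\theta:\theta\in\Theta\}$ of conditional distributions. Models that agree almost everywhere are identified. We write $S_n=(z_1,\dots,z_n)$ for the sample, $E_\theta$ for expectation when the examples are independent with density $p_\theta$, and

$$L_\theta=\prod_{t=1}^n p_\theta(z_t)$$

for the likelihood. A method $\hat P$ measurably assigns a conditional distribution $\hat p(\cdot\,|S_{t-1})$ to each sample $S_{t-1}$, $t\ge1$. Its risk and the minimax risk are

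$$r_{n,\hat P}(\theta)=E_\theta\, D_{KL}\big(p_\theta\,\|\,\hat p(\cdot\,|S_{n-1})\big),\qquad r_n(\Theta)=\inf_{\hat P}\sup_{\theta\in\Theta}r_{n,\hat P}(\theta).$$

### 2.2 Cumulative risk

The product $Q=\prod_{t=1}^n\hat p(z_t|S_{t-1})$ is a probability density on $Z^n$. The cumulative risk and its minimax value are

$$R_{n,\hat P}(\theta)=\sum_{t=1}^n r_{t,\hat P}(\theta)=E_\theta\log\frac{L_\theta}{Q},\qquad R_n(\Theta)=\inf_{\hat P}\sup_{\theta\in\Theta}R_{n,\hat P}(\theta).\tag{1}$$

We write $r_n$ and $R_n$ when the class is $\Theta$.

**Lemma 1.** *For all $n\ge1$, $\quad n r_n\le R_n\le\sum_{t=1}^n r_t\le n\log K$.*

*Proof.* Given any method $\hat P$, predict at time $n$ with $\frac1n\sum_{t=1}^n\hat p(\cdot\,|S_{t-1})$. By convexity of $-\log$, this has risk at most $R_{n,\hat P}(\theta)/n$, which gives the first inequality. For the second, use at each time $t$ a rule whose worst risk is arbitrarily close to $r_t$. For the third, predict the uniform distribution on $Y$. ∎

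## 3 Packing numbers and metric entropy

The following notions are due to Kolmogorov and Tikhomirov [11].

**Definition 2.** A subset of a metric space is *$\epsilon$-separated* if its distinct points are more than $\epsilon$ apart. The packing number $\mathcal M_\epsilon$ is the supremum of the sizes of finite $\epsilon$-separated subsets. The metric entropy is $\mathcal K(\epsilon)=\log\mathcal M_\epsilon\in[0,\infty]$.

The function $\mathcal K$ is nonincreasing. It is bounded exactly when the space is finite, and finite for all $\epsilon>0$ exactly when the space is totally bounded. An $\epsilon$-separated set of maximum size comes within $\epsilon$ of every point, since otherwise it could be enlarged.

**Definition 3.** The *metric dimension*, *functional dimension* and *metric order* are

$$\mathbf{dim}=\lim_{\epsilon\to0}\frac{\mathcal K(\epsilon)}{\log(1/\epsilon)},\qquad 
\mathbf{df}=\lim_{\epsilon\to0}\frac{\log\mathcal K(\epsilon)}{\log\log(1/\epsilon)},\qquad
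\mathbf{mo}=\lim_{\epsilon\to0}\frac{\log\mathcal K(\epsilon)}{\log(1/\epsilon)},$$

when these limits exist. An overline or underline denotes the upper or lower limit.

Every infinite space has an upper metric order $\overline{\mathbf{mo}}\in[0,\infty]$, and it equals $\infty$ if the space is not totally bounded.

In [6] these indices are defined using the least number $\mathcal D_\epsilon$ of cells in a partition of diameter at most $\epsilon$. The values are the same, because $\mathcal M_\epsilon\le\mathcal D_\epsilon\le\mathcal M_{\epsilon/2}$. Indeed, a cell contains at most one point of an $\epsilon$-separated set, and grouping points by their nearest member of a largest $\epsilon/2$-separated set gives cells of diameter at most $\epsilon$.

## 4 Hellinger distance

From now on the metric on $\Theta$ is the Hellinger distance $D_{HL}(p,q)=\|\sqrt p-\sqrt q\|_{L_2(\mu)}$. Expanding the square gives $\int\sqrt{pq}=1-\frac12D_{HL}^2(p,q)$.

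We need one fact about models that are far apart and one about models that are close. For a finite set $A$ of models with the uniform prior, let

$$w_\theta=\frac{L_\theta}{\sum_{a\in A}L_a}$$

be the posterior weight of $\theta\in A$ after $n$ examples. If the denominator vanishes, take uniform weights.

**Lemma 4.** *If $A$ is $\epsilon$-separated and has $m$ elements, then for every $\theta\in A$,*

$$E_\theta\log\frac1{w_\theta}\le m\exp(-n\epsilon^2/2).$$

*Proof.* Since $\log(1+u)\le\sqrt u$ for $u\ge0$ and the square root is subadditive,

$$E_\theta\log\Big(1+\sum_{a\ne\theta}\frac{L_a}{L_\theta}\Big)\le\sum_{a\ne\theta}E_\theta\sqrt{\frac{L_a}{L_\theta}}=\sum_{a\neq\theta}\Big(\int\sqrt{p_ap_\theta}\Big)^n\le m\exp(-n\epsilon^2/2).\qquad∎$$

A nearby model becomes close in relative entropy once it is mixed with a little of the uniform distribution. Put

$$\delta(\epsilon)=6\epsilon^2\big(2+\log(K/\epsilon^2)\big).$$

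**Lemma 5.** *Let $0<\epsilon\le1$, and let $p,p'$ be conditional distributions with $D_{HL}(p,p')\le\epsilon$. Then $q=(1-\epsilon^2)p'+\epsilon^2/K$ satisfies $D_{KL}(p\|q)\le\delta(\epsilon)$.*

*Proof.* Fix $0<v\le1$ and let $g(u)=u^2\log(u^2/v^2)-u^2+v^2$. Then $g(v)=g'(v)=0$, and for $0<u\le1$,

$$g''(u)=4+2\log(u^2/v^2)\le4+2\log(1/v^2).$$

By Taylor's theorem $g(u)\le(2+\log(1/v^2))(u-v)^2$, and this extends to $u=0$ by continuity. Put $u=\sqrt p$ and $v=\sqrt q$, use $q\ge\epsilon^2/K$, and integrate:

$$D_{KL}(p\|q)\le\big(2+\log(K/\epsilon^2)\big)\,D_{HL}^2(p,q).$$

Finally $D_{HL}^2(p',q)\le\int|p'-q|\le2\epsilon^2$, so $D_{HL}^2(p,q)\le(1+\sqrt2)^2\epsilon^2\le6\epsilon^2$. ∎

## 5 Bayes methods on separated sets

The Bayes method on a finite set $A$ predicts with $\sum_{a\in A}w_ap_a$. Lemma 4 bounds its risk from above, and also bounds the cumulative risk of every method from below.

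**Lemma 6.** *If $A$ is $\epsilon$-separated and has $m$ elements, then*

$$r_{n+1}(A)\le m\exp(-n\epsilon^2/2)\qquad\text{and}\qquad R_n(A)\ge\log m-m\exp(-n\epsilon^2/2).$$

*Proof.* The Bayes prediction is at least $w_\theta p_\theta$ pointwise, so its risk at $\theta$ is at most $E_\theta\log(1/w_\theta)$. Lemma 4 gives the first bound.

Now take any method, with $Q$ as in (1). Let $\bar L=\frac1m\sum_{a\in A}L_a$, so that $L_\theta=m\,w_\theta\bar L$. Then

$$\frac1m\sum_{\theta\in A}E_\theta\log\frac{L_\theta}{Q}=\log m-\frac1m\sum_{\theta\in A}E_\theta\log\frac1{w_\theta}+D_{KL}(\bar L\|Q).$$

The last term is nonnegative, and the worst cumulative risk is at least this average. Lemma 4 gives the second bound. ∎

We pass to an arbitrary class by choosing a separated subset of it.

**Lemma 7.** *For all $n\ge1$ and $0<\epsilon\le1$,*

$$\min\{\mathcal K(\epsilon),\,n\epsilon^2/2\}-2\ \le\ R_n\ \le\ \mathcal K(\epsilon)+n\delta(\epsilon).$$

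*Proof.* Choose an $\epsilon$-separated $A\subseteq\Theta$ of size $m=\min\{\mathcal M_\epsilon,\lfloor\exp(n\epsilon^2/2)\rfloor\}$. By Lemma 6, $R_n\ge R_n(A)\ge\log m-1$. Rounding down costs at most $\log2$, so the lower bound follows.

For the upper bound we may assume $\mathcal M_\epsilon<\infty$. Take an $\epsilon$-separated $A\subseteq\Theta$ of size $\mathcal M_\epsilon$, and use the Bayes method on the models $q_a=(1-\epsilon^2)p_a+\epsilon^2/K$, $a\in A$. The product of its predictions telescopes to $Q=\mathcal M_\epsilon^{-1}\sum_{a}\prod_{t=1}^nq_a(z_t)$. Each $\theta\in\Theta$ is within $\epsilon$ of some $a\in A$. Keeping only that term of $Q$ and using Lemma 5,

$$E_\theta\log\frac{L_\theta}{Q}\le\log\mathcal M_\epsilon+nD_{KL}(p_\theta\|q_a)\le\mathcal K(\epsilon)+n\delta(\epsilon).\qquad∎$$

## 6 Rates for minimax risk

Following [6], the best exponent for the minimax risk is

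$$e(\Theta)=\sup\Big\{\tau:\limsup_{n\to\infty}n^\tau r_n\le1\Big\}.$$

Note that $\tau<e(\Theta)$ implies $r_n=o(n^{-\tau})$, and that $r_n=O(n^{-\tau}\log n)$ implies $e(\Theta)\ge\tau$. In particular $e(\Theta)\ge0$, since $r_n\le\log K$.

**Theorem 8.** *Let the models in $\Theta$ share a marginal distribution on $X$. If $\Theta$ is finite then $e(\Theta)=\infty$. Otherwise*

$$e(\Theta)=\frac{2}{2+\overline{\mathbf{mo}}},\tag{2}$$

*where $2/\infty=0$. In particular, all seven assertions of [6, Theorem 5] hold:*

| size of $(\Theta,D_{HL})$ | exponent |
|---|---|
| finite | $e(\Theta)=\infty$ |
| $\mathbf{dim}=0$ | $e(\Theta)\ge1$ |
| $\mathbf{dim}=D$, $\ 0<D<\infty$ | $e(\Theta)=1$ |
| $\mathbf{df}=\beta$, $\ 1<\beta<\infty$ | $e(\Theta)=1$ |
| $\mathbf{mo}=\alpha$, $\ 0<\alpha<\infty$ | $e(\Theta)=2/(2+\alpha)$ |
| $\mathbf{mo}=\infty$ | $e(\Theta)=0$ |
| not totally bounded | $e(\Theta)=0$ |

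*Proof.* A finite class is $\epsilon$-separated for some $\epsilon>0$, so its risk decays exponentially by Lemma 6. Suppose $\Theta$ is infinite. Lemmas 1 and 7 give

$$r_n\le\frac{\mathcal K(\epsilon)}n+\delta(\epsilon),\tag{3}$$

$$\min\{\mathcal K(\epsilon),\,n\epsilon^2/2\}\le2+\sum_{t=1}^nr_t.\tag{4}$$

Letting $n\to\infty$ and then $\epsilon\to0$ in (4) shows that $\sum_t r_t=\infty$. Hence $e(\Theta)\le1$.

Fix $0<\gamma<\infty$, and put $\tau=2/(2+\gamma)$ and $\epsilon_n=n^{-1/(2+\gamma)}$. Then

$$\epsilon_n^{-\gamma}=n\epsilon_n^2=n^{1-\tau}\to\infty .$$

(a) *If $\overline{\mathbf{mo}}<\gamma$, then $e(\Theta)\ge\tau$.* For large $n$ we have $\mathcal K(\epsilon_n)\le\epsilon_n^{-\gamma}$, so (3) gives $r_n=O(n^{-\tau}\log n)$.

(b) *If $e(\Theta)>\tau$, then $\overline{\mathbf{mo}}\le\gamma$.* Here $r_n=o(n^{-\tau})$, so the right side of (4) is $o(n^{1-\tau})=o(n\epsilon_n^2)$. For large $n$, the minimum in (4) at $\epsilon=\epsilon_n$ must therefore be its first term, and $\mathcal K(\epsilon_n)\le\epsilon_n^{-\gamma}$. Since $\mathcal K$ is monotone and $\epsilon_{n+1}/\epsilon_n\to1$, we get $\mathcal K(\epsilon)=O(\epsilon^{-\gamma})$ as $\epsilon\to0$.

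As $\gamma$ varies, $\tau$ takes every value in $(0,1)$. Both sides of (2) lie in $[0,1]$, and by (a) and (b) no such $\tau$ lies strictly between them. This proves (2).

To read off the table, note that $\Theta$ is infinite in the last five rows. An infinite class in rows two to four has $\mathcal K(\epsilon)$ bounded by a power of $\log(1/\epsilon)$ for small $\epsilon$, so $\overline{\mathbf{mo}}=0$. In the last three rows $\overline{\mathbf{mo}}$ is $\alpha$, $\infty$ and $\infty$. ∎

Formula (2) says slightly more than the table. It applies even when none of the limits in Definition 3 exists. It also shows that $e(\Theta)=1$ for every infinite class of dimension zero, so that no class has an exponent strictly between $1$ and $\infty$.

## 7 Rates for cumulative minimax risk

The cumulative results [6, Theorems 6 and 7] follow by choosing $\epsilon$ in Lemma 7. We write $f\sim g$ when $f(n)/g(n)\to1$.

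**Theorem 9.** *Let the models in $\Theta$ share a marginal distribution on $X$.*

1. *If $\Theta$ is finite, then $R_n\to\log|\Theta|$.*
2. *The upper and lower limits of $R_n/\log n$ are $\overline{\mathbf{dim}}/2$ and $\underline{\mathbf{dim}}/2$. In particular, $R_n=o(\log n)$ if $\mathbf{dim}=0$, and $R_n\sim\frac D2\log n$ if $\mathbf{dim}=D\in(0,\infty)$.*
3. *If $\mathbf{df}=\beta\in(1,\infty)$, then $\log R_n\sim\beta\log\log n$.*
4. *If $\mathbf{mo}=\alpha\in(0,\infty)$, then $\log R_n\sim\frac{\alpha}{2+\alpha}\log n$.*
5. *If $\mathbf{mo}=\infty$ or $\Theta$ is not totally bounded, then $\log R_n\sim\log n$.*

*Proof.* For part 1, Lemma 6 gives $\liminf R_n\ge\log|\Theta|$, and letting $\epsilon\to0$ in Lemma 7 gives $R_n\le\log|\Theta|$.

For part 2, Lemma 7 gives, for large $n$,

$$\min\Big\{\mathcal K\Big(\frac{\log n}{\sqrt n}\Big),\frac{\log^2n}{2}\Big\}-2\le R_n\le\mathcal K\Big(\frac1{\sqrt n\log n}\Big)+o(1).$$

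Each argument of $\mathcal K$ is an eventually decreasing sequence $\epsilon_n$ with $\log(1/\epsilon_n)\sim\log(1/\epsilon_{n+1})\sim\frac12\log n$. By monotonicity of $\mathcal K$, the upper and lower limits of $\mathcal K(\epsilon_n)/\log n$ are $\overline{\mathbf{dim}}/2$ and $\underline{\mathbf{dim}}/2$. Taking the minimum with $\frac12\log n$, which tends to infinity, changes neither limit.

For part 3, take $\epsilon=n^{-1/4}$ in the lower bound and $\epsilon=1/n$ in the upper bound. Both bounds are then $(\log n)^{\beta+o(1)}$.

For part 4, take $\epsilon=n^{-1/(2+\alpha)}$. Both bounds are then $n^{\alpha/(2+\alpha)+o(1)}$.

For part 5, fix any $\gamma>0$ and take $\epsilon=n^{-1/(2+\gamma)}$. For large $n$ we have $\mathcal K(\epsilon)\ge\epsilon^{-\gamma}=n\epsilon^2$, so $\frac12n^{\gamma/(2+\gamma)}-2\le R_n\le n\log K$. Since $\gamma$ is arbitrary, the claim follows. ∎

## 8 Conclusions

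Both the instantaneous and the cumulative rates of [6] rest on two estimates: the posterior on a separated set concentrates exponentially fast, and a smoothed Hellinger neighbor is close in relative entropy. The characterization of noisy two-class learning by the Assouad density [6, Theorem 13] uses the entropy bounds of [7] only through part 2 of Theorem 9, so it too can be based on the argument above. We have not changed its combinatorial part.

The Laplace transform inequality of [8] is stronger than Lemma 6, since it applies to arbitrary priors and so also describes Bayes risks. For minimax rates the prior can be chosen uniform on a separated set of at most $\exp(n\epsilon^2/2)$ models, and for such priors Lemma 6 determines the cumulative risk to within an additive constant. Like the original theorem, Theorem 8 gives the exponent only, and leaves open factors of order $n^{o(1)}$ in the risk.
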